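\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\eq}{\mathrm{eq}}

\begin{document}

\title{Fano and Non-Fano Index Coding Instances\\ with $(1+o(1))\sqrt{\log_2 p}$ Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate of linear index coding can depend on the characteristic of the field. For every prime $p$, Sharififar, Sadeghi and Aboutorab gave two unicast instances with $2p^2+4p+3$ users and broadcast rate $p+1$. Linear coding is optimal for the first exactly in characteristic $p$, and for the second exactly in all other characteristics. In this paper, we show that $\sqrt{\log_2p}+O((\log_2 p)^{1/4})$ users suffice for both properties, and that for almost all primes more than $\sqrt{\log_2p}$ users are necessary. More generally, for all integers $N\ge2$ and $r\ge3$, we construct instances with broadcast rate $r$ and at most $(1+O(1/r))\sqrt{\log_2N}+O(r)$ users for which linear coding is optimal exactly when the characteristic divides, or does not divide, $N$. The optimal codes are vector linear. In the excluded characteristics, the rate $r$ cannot even be approached as the block length grows. For each fixed $r\ge 3$, we prove that an excess of order $1/r$ in the leading constant is unavoidable for almost all primes. Finally, we show that $O(\sqrt{\log_2 N})$ users still suffice, with a rate that grows with $N$, when the optimal codes are required to be scalar.
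\end{abstract}

\section{Introduction}

Index coding \cite{BirkKol,BarYossef} is the problem of broadcasting messages to users who each request one message and already know some of the others. Its linear solutions are closely related to representations of matroids. In particular, the Fano and non-Fano matroids give network coding and index coding instances for which the best linear rate depends on whether the field has characteristic two. Combining two such instances shows that linear coding is insufficient in general \cite{DFZ,Rouayheb}.

This dependence has been extended in several directions. Lubetzky and Stav \cite{LubetzkyStav} separated the scalar linear rates over any two fields of different characteristic. Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained separations for vector linear codes from the Fano and non-Fano matroids, and Pe\~na and Sarria \cite{PenaSarria} extended their method to any finite or cofinite set of primes. In network coding, the Char-$m$ networks \cite{ConnellyZeger,PenaSaenz} play a similar role. The constructions in \cite{PenaSarria,ConnellyZeger,PenaSaenz} need at least linearly many messages in $p$ to single out a prime $p$. For matroids, Brylawski \cite{Brylawski} showed that $O(\log p)$ points in a plane can force characteristic $p$.

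The work closest to ours is that of Sharififar, Sadeghi and Aboutorab, who treated characteristic three in \cite{SSA3} and every prime in \cite{SSA}. Theorems 3 and 4 of \cite{SSA} give two unicast instances with broadcast rate $p+1$ and $2p^2+4p+3$ users (the count in the body of that paper). Linear coding is optimal for one of them exactly in characteristic $p$, and for the other exactly outside characteristic $p$. We call any instance with the first property \emph{$p$-Fano} and any instance with the second \emph{$p$-non-Fano}. We know of no earlier work that determines how small such instances can be.

In this paper, we prove that the least number of users, for either type, is
\[
\sqrt{\log_2p}+O\big((\log_2 p)^{1/4}\big)
\]
for almost all primes $p$. The upper bound holds for every prime. An instance with $m$ users is described by $m(m-1)$ bits, so a construction of this size must store one binary digit of $p$ in almost every ordered pair of users. We achieve this with a vector code that has one coordinate for each digit. A small group of auxiliary users imposes matrix equations that step through the pairs and add up the digits. An interference constraint can only force a digit to be zero, and the remaining digits are forced to be one by prescribing their number.

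Several ingredients are known. Arithmetic by meets and joins is the von Staudt construction; see \cite{KPY} for matrix coefficients and \cite{KY} for approximate representations. Discarding matrices of small relative rank is standard in the study of linear sofic groups and algebras \cite{AP}. Detecting one-sided changes of a word by counting its ones is the idea of Berger's code \cite{Berger}. Matching a counting bound with the help of shared tables follows Shannon and Lupanov \cite{Shannon,Lupanov}. Our contribution is a way to use these ideas at the cost of one interference constraint, rather than one user, per digit.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:model} recalls the model and expresses the linear broadcast rate through codes over rings.
\item Section \ref{sec:systems} defines, for every integer $N\ge2$, two systems of noncommutative equations whose solvability depends on whether the characteristic divides $N$ (Theorem \ref{thm:systems}).
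\item Subsections \ref{sub:reduction} and \ref{sub:instances} turn these systems into instances with any prescribed integer broadcast rate $r\ge3$ and at most $(1+O(1/r))\sqrt{\log_2N}+O(r)$ users (Theorem \ref{thm:main}, the main result). Subsection \ref{sub:scalar} gives instances with scalar optimal codes, as in \cite{SSA}, and $O(\sqrt{\log_2N})$ users (Theorem \ref{thm:scalar}).
\item Section \ref{sec:lower} proves lower bounds for almost all primes, both without a restriction on the rate and for each fixed integer rate $r\ge3$ (Theorem \ref{thm:lower}).
\end{itemize}

\section{System Model and Background}\label{sec:model}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $[n:m]=\{n,\dots,m\}$. Logarithms are to base two. Constants in $O(\cdot)$ are absolute. A statement holds for \emph{almost all primes} if it fails for only $o(x/\log x)$ primes $p\le x$. Rings are associative and have an identity, and $M_t(\F_q)$ is the ring of $t\times t$ matrices over $\F_q$. The standard unit columns of length $r$ are $\e_1,\dots,\e_r$.

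\subsection{System Model}
An instance has $m$ users and $m$ messages, each consisting of $t$ symbols. User $i$ requests message $i$ and knows all other messages except those in its \emph{interfering set} $B_i\subseteq[m]\setminus\{i\}$. We write $\I=\{B_i,\ i\in[m]\}$. A $(t,\rho)$ index code broadcasts $\rho$ symbols from which every user recovers its message without error. The \emph{broadcast rate} $\beta(\I)$ is the infimum of $\rho/t$ over all index codes, linear or not.

A set $M$ of users is \emph{independent} if $M\setminus\{i\}\subseteq B_i$ for all $i\in M$. In that case $\beta(\I)\ge|M|$ \cite{BarYossef}. Indeed, once the messages outside $M$ are fixed, the broadcast determines all messages in $M$.

\subsection{Linear Index Code}
A $(t,\rho)$ linear index code over $\F_q$ sends $\sum_i\boldsymbol H_i\boldsymbol x_i$, where $\boldsymbol x_i\in\F_q^t$ is message $i$ and $\boldsymbol H_i\in\F_q^{\rho\times t}$. All users can decode if and only if there are matrices $\boldsymbol D_i\in\F_q^{t\times\rho}$ such that
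\begin{equation}\label{eq:dec}
\boldsymbol D_i\boldsymbol H_i=\boldsymbol I_t,\qquad \boldsymbol D_i\boldsymbol H_j=\boldsymbol 0\quad (i\in[m],\ j\in B_i).
\end{equation}
The code is \emph{scalar} if $t=1$. The \emph{linear broadcast rate} $\lambda_q(\I)$ is the infimum of $\rho/t$ over all linear codes over $\F_q$, of all block lengths $t$. Clearly $\beta(\I)\le\lambda_q(\I)$.

\begin{defn}[$N$-Fano and $N$-non-Fano Instances]
Let $N\ge2$ be an integer. A finite field is \emph{good} for type $F$ if its characteristic divides $N$, and good for type $nF$ otherwise. An instance $\I$ is \emph{$N$-Fano} (respectively \emph{$N$-non-Fano}) if $\lambda_q(\I)=\beta(\I)$ holds exactly when $\F_q$ is good for type $F$ (respectively $nF$).
\end{defn}

Taking $N$ to be a product of primes covers every nonempty finite set of characteristics and its complement.

\subsection{Index Codes over Rings}
We call a ring $R$ \emph{admissible} if $R\ne0$ and $AB=I$ implies $BA=I$ for square matrices over $R$ of every size. In such a ring, if a product $yz$ is a unit, then $y$ and $z$ are units. The ring $M_t(\F_q)$ is admissible.

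\begin{defn}[$R$-code]
An \emph{$R$-code of length $r$} for $\I$ assigns to each user $i$ a row $\dd_i\in R^{1\times r}$ and a column $\h_i\in R^{r\times1}$ such that $\dd_i\h_i$ is a unit and $\dd_i\h_j=0$ for $j\in B_i$. Two codes are \emph{equivalent} if one is obtained from the other by $\h_i\mapsto G\h_iy_i$ and $\dd_i\mapsto z_i\dd_iG^{-1}$, where $G$ is an invertible matrix and the $y_i,z_i$ are units.
\end{defn}

After rescaling, an $M_t(\F_q)$-code of length $r$ is a $(t,rt)$ linear index code. The infimum in the definition of $\lambda_q$ need not be attained, so we also need the following rings. For a sequence $\boldsymbol t=(t_s)_{s\ge1}$ of positive integers, let
\[
R_{q,\boldsymbol t}=\Big(\prod_sM_{t_s}(\F_q)\Big)\Big/\big\{(A_s):\rank(A_s)/t_s\to0\big\}.
\]

\begin{lem}\label{lem:limit}
Each $R_{q,\boldsymbol t}$ is an admissible $\F_q$-algebra. For a positive integer $r$, we have $\lambda_q(\I)\le r$ if and only if $\I$ has an $R_{q,\boldsymbol t}$-code of length $r$ for some $\boldsymbol t$.
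\end{lem}

\begin{proof}
The sequences of rank $o(t_s)$ form a two-sided ideal that does not contain the identity. A matrix of fixed size over the quotient is zero exactly when its lifts, viewed as block matrices over $\F_q$, have rank $o(t_s)$. For square matrices over a field, $B$ maps $\ker(I-AB)$ injectively into $\ker(I-BA)$. By symmetry, $\rank(I-AB)=\rank(I-BA)$. Hence the quotient is admissible.

Suppose that $\lambda_q(\I)\le r$. Padding with zero symbols if necessary, choose $(t_s,\rho_s)$ linear codes with $\rho_s\ge rt_s$ and $\rho_s/t_s\to r$. Delete the last $\rho_s-rt_s$ rows of each $\boldsymbol H_i$ and the corresponding columns of each $\boldsymbol D_i$. Every product in \eqref{eq:dec} changes by a matrix of rank $o(t_s)$, so we obtain an $R_{q,\boldsymbol t}$-code of length $r$.

Conversely, take such a code, rescale it so that $\dd_i\h_i=1$, and lift it. For each $s$, the block matrix $(\boldsymbol D_i\boldsymbol H_j)_{i,j\in[m]}$ has rank at most $rt_s$. Replace its diagonal blocks by the identity and its blocks with $j\in B_i$ by zero. The new matrix has rank $\rho_s\le rt_s+o(t_s)$. Factor it as an $mt_s\times\rho_s$ matrix times a $\rho_s\times mt_s$ matrix. The block rows of the first factor and the block columns of the second satisfy \eqref{eq:dec}. Thus $\lambda_q(\I)\le r$.
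\end{proof}

\section{The Class $N$-Fano and $N$-non-Fano Systems of Equations}\label{sec:systems}

In what follows, polynomials have integer coefficients and noncommuting variables. A \emph{program of length $s$} is a list of $s$ polynomials, each of which is a variable, a constant $\pm1$, or a sum or product of two earlier entries. The program \emph{computes} its entries.

\subsection{Cells and Selector Polynomials}
Fix integers $N\ge2$, $k\ge2$ and $n\ge1$ such that $T=k(k-1)n^2$ satisfies $N<2^T$. Write
\[
N=\sum_{\tau=0}^{T-1}c_\tau2^{T-1-\tau},\quad c_\tau\in\{0,1\},\qquad \kappa=\sum_{\tau=0}^{T-1}c_\tau ,
\]
and let $\ell$ be the least integer with $2^\ell>T$.

Let $\Omega=[k]\times[n]$. A \emph{cell} is an ordered pair $((a,u),(b,v))\in\Omega^2$ with $a\ne b$. There are $T$ cells, and we number them as follows. Every $\tau\in[0:T-1]$ has a unique expression
\begin{equation}\label{eq:radix}
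\tau=(v-1)+n(u-1)+n^2(b-1)+n^2k(s-1),\qquad u,v\in[n],\ b\in[k],\ s\in[k-1].
\end{equation}
Let $a\in[k]$ be congruent to $b+s$ modulo $k$. Cell number $\tau$ is $(i_\tau,j_\tau)=((a,u),(b,v))$.

\begin{lem}\label{lem:selectors}
A program of length $O(k+n)$ computes polynomials
\[
\inc_\nu\ \ (\nu\in[\ell]),\qquad \eq_T,\quad\eq_\kappa,\qquad P_a,\ P'_a\ \ (a\in[k]),\qquad Q_u,\ Q'_u\ \ (u\in[n])
\]
in $\ell$ variables that take the following integer values at the $\ell$ binary digits of a number $\tau\in[0:2^\ell-1]$.
\begin{enumerate}
\item $\inc_\nu$ is the $\nu$-th digit of $\tau+1$ modulo $2^\ell$.
\item $\eq_T$ and $\eq_\kappa$ are the indicators of $\tau=T$ and of $\tau=\kappa$.
\item If $\tau<T$ and cell $\tau$ is $((a,u),(b,v))$, then $P_a,Q_u,P'_b,Q'_v$ equal $1$, and all other members of these four families equal $0$.
\end{enumerate}
\end{lem}

\begin{proof}
Increment and comparison with a constant have Boolean circuits of size $O(\ell)$. Schoolbook division extracts the binary digits of $a,u,b,v$ from \eqref{eq:radix} with $O(\ell^2)$ gates. From the digits of a number in $[n]$, the indicators of all its possible values are obtained with $O(n)$ gates, by forming the indicators of all prefixes in order of length. The same holds for $[k]$. Finally, $\ell\le1+4\log(k+n)$, so $\ell^2=O(k+n)$. Use only NOT and AND gates, and replace them by $1-x$ and $xy$.
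\end{proof}

\subsection{The Systems $\Sigma_F$ and $\Sigma_{nF}$}
The variables are $U_0,U_1,V,Z,Z'$, together with $\boldsymbol S=(S_1,\dots,S_\ell)$ and $\boldsymbol W=(W_1,\dots,W_\ell)$. Informally, $U_c$ reads a digit $c$ and moves to the next cell. The variables $\boldsymbol S$ hold the number of the current cell, $\boldsymbol W$ counts the ones read so far, and $Z$ holds the integer read so far.

From now on, $P_a,Q_u,P'_b,Q'_v$ are evaluated at $\boldsymbol S$. Put $U=U_0+U_1$, $E=\eq_T(\boldsymbol S)$, and
\[
X_{(a,u)}=U_1P_aQ_u,\qquad Y_{(b,v)}=Q'_vP'_b .
\]

\begin{defn}[The Systems $\Sigma_F$ and $\Sigma_{nF}$]
Both systems contain the following equations, for $c\in\{0,1\}$ and $\nu\in[\ell]$:
\begin{align}
&U^{2^\ell}=0,\qquad VU+E=1,\label{eq:shift}\\
&A(1-UV)=0\qquad\text{for } A\in\{Z,S_1,\dots,S_\ell,W_1,\dots,W_\ell\},\label{eq:start}\\
&S_\nu U_c=U_c\,\inc_\nu(\boldsymbol S),\qquad ZU_c=U_c(2Z+c),\label{eq:step1}\\
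&W_\nu U_0=U_0W_\nu,\qquad W_\nu U_1=U_1\,\inc_\nu(\boldsymbol W),\label{eq:step2}\\
&\eq_\kappa(\boldsymbol W)\,E=E,\label{eq:weight}\\
&X_{i_\tau}Y_{j_\tau}=0\qquad\text{for every } \tau\in[0:T-1]\text{ with }c_\tau=0.\label{eq:data}
\end{align}
The system $\Sigma_F$ also contains $ZE=0$, and the system $\Sigma_{nF}$ also contains $Z'ZE=E$. We call \eqref{eq:data} the \emph{data equations} and all others the \emph{control equations}.
\end{defn}

There are $O(\ell)$ control equations. By Lemma \ref{lem:selectors} and repeated squaring of $U$, both sides of all of them are computed by one program of length $O(k+n)$.

\begin{thm}\label{thm:systems}
For $\ast\in\{F,nF\}$, the system $\Sigma_\ast$ has a solution in some nonzero $\F_q$-algebra if and only if $\F_q$ is good for type $\ast$.
\end{thm}

The two directions are Propositions \ref{prop:sys-nec} and \ref{prop:sys-suf}.

\begin{prop}\label{prop:sys-nec}
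If $\Sigma_\ast$ has a solution in a nonzero $\F_q$-algebra $R$, then $\F_q$ is good for type $\ast$.
\end{prop}

\begin{proof}
For $w\in R$ and integers $\tau,\theta\in[0:2^\ell-1]$ and $z$, say that $w$ \emph{has state} $(\tau,\theta,z)$ if
\[
S_\nu w=\tau_\nu w,\qquad W_\nu w=\theta_\nu w\quad(\nu\in[\ell]),\qquad Zw=zw,
\]
where $\tau_\nu$ and $\theta_\nu$ are the binary digits of $\tau$ and $\theta$. Integers are central in $R$. Hence every polynomial in $\boldsymbol S,\boldsymbol W,Z$ acts on such a $w$ as multiplication by its value at these integers, whether or not the variables commute. By \eqref{eq:step1} and \eqref{eq:step2}, if $w$ has state $(\tau,\theta,z)$ with $\theta\le\tau<T$, then
\begin{equation}\label{eq:transition}
U_cw\ \text{ has state }\ (\tau+1,\ \theta+c,\ 2z+c).
\end{equation}

Let $w_0=1-UV$. If $w_0=0$, then $1=U^{2^\ell}V^{2^\ell}=0$ by \eqref{eq:shift}, which is impossible. So $w_0\ne0$, and it has state $(0,0,0)$ by \eqref{eq:start}.

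Suppose that $\tau<T$ and that $w_\tau\ne0$ has state $(\tau,\theta,z)$ with $\theta\le\tau$. Then $Ew_\tau=0$, so $VUw_\tau=w_\tau\ne0$ by \eqref{eq:shift}. We can therefore choose $c'_\tau\in\{0,1\}$ with
\[
w_{\tau+1}:=U_{c'_\tau}w_\tau\ne0 .
\]
By Lemma \ref{lem:selectors}, $X_{i_\tau}Y_{j_\tau}w_\tau=U_1w_\tau$. If $c_\tau=0$, this element is zero by \eqref{eq:data}, and so $c'_\tau=0$. In all cases $c'_\tau\le c_\tau$.

By induction and \eqref{eq:transition}, we reach $w=w_T\ne0$ with state
\[
\Big(T,\ \sum_\tau c'_\tau,\ \sum_\tau c'_\tau2^{T-1-\tau}\Big).
\]
Now $Ew=w$, so \eqref{eq:weight} gives $\eq_\kappa(\boldsymbol W)w=w$. If the integer $\sum_\tau c'_\tau$ differed from $\kappa$, the left side would be zero. Thus $\sum_\tau c'_\tau=\sum_\tau c_\tau$. Since $c'_\tau\le c_\tau$, we get $c'_\tau=c_\tau$ for every $\tau$, and therefore $Zw=Nw$.

For $\Sigma_F$, we have $Nw=ZEw=0$, so $N=0$ in $\F_q$. For $\Sigma_{nF}$, we have $w=Z'ZEw=NZ'w$, so $N\ne0$ in $\F_q$.
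\end{proof}

\begin{prop}\label{prop:sys-suf}
If $\F_q$ is good for type $\ast$, then $\Sigma_\ast$ has a solution in $M_{T+1}(\F_q)$ that also satisfies $X_iY_i=0$ for all $i\in\Omega$.
\end{prop}

\begin{proof}
Let $\boldsymbol\gamma_0,\dots,\boldsymbol\gamma_T$ be the standard basis of $\F_q^{T+1}$. Put $U_c\boldsymbol\gamma_\tau=\boldsymbol\gamma_{\tau+1}$ if $\tau<T$ and $c=c_\tau$, and $U_c\boldsymbol\gamma_\tau=0$ otherwise. Then $U$ is the nilpotent shift. Let $V$ be its transpose. Let $S_\nu$, $W_\nu$ and $Z$ be diagonal, with entries at $\boldsymbol\gamma_\tau$ equal to, respectively,
\[
\text{the $\nu$-th digit of }\tau,\qquad\text{the $\nu$-th digit of }\sum_{\sigma<\tau}c_\sigma,\qquad \sum_{\sigma<\tau}c_\sigma2^{\tau-1-\sigma}.
\]

The matrix $1-UV$ is the coordinate projection onto $\boldsymbol\gamma_0$, and $1-VU=E$ is the coordinate projection onto $\boldsymbol\gamma_T$. Together with $2^\ell\ge T+1$, this gives \eqref{eq:shift}, \eqref{eq:start} and \eqref{eq:weight}. To check \eqref{eq:step1} and \eqref{eq:step2}, apply both sides to $\boldsymbol\gamma_\tau$. They both vanish if $U_c\boldsymbol\gamma_\tau=0$, and otherwise they agree by the choice of the diagonal entries.

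The selector polynomials are diagonal matrices, and $U_1\boldsymbol\gamma_T=0$. Thus $X_iY_j\boldsymbol\gamma_\tau\ne0$ only if $\tau<T$, $(i,j)=(i_\tau,j_\tau)$ and $c_\tau=1$. This proves \eqref{eq:data}. It also proves $X_iY_i=0$, because $(i,i)$ is not a cell.

Finally, $ZE=NE$. For type $F$ this is zero, and we take $Z'=0$. For type $nF$ we take $Z'=N^{-1}\boldsymbol I_{T+1}$.
\end{proof}

\section{The Class $N$-Fano and $N$-non-Fano Index Coding Instances}\label{sec:instances}

\subsection{On the Reduction from Equations to Index Coding}\label{sub:reduction}
Fix $r\ge3$. Lemmas \ref{lem:frame}--\ref{lem:arith} build unicast instances whose codes of length $r$ encode solutions of given equations. Adding an interference constraint costs no user, and this will be essential.

\begin{defn}[Realization]
Let $\Sigma$ be a system of polynomial equations in finitely many variables. A \emph{realization} of $\Sigma$ is an instance in which every user has a \emph{nominal} row and a \emph{nominal} column of length $r$ with polynomial entries. Some of these vectors are marked as \emph{pinned}. For every admissible ring $R$, we require the following.
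\begin{itemize}
\item[(R1)] At every solution of $\Sigma$ in $R$, the nominal vectors form an $R$-code.
\item[(R2)] For every $R$-code of length $r$, there are a solution of $\Sigma$ in $R$ and an equivalent code in which all pinned vectors take their nominal values at that solution.
\end{itemize}
The user to which a pinned vector belongs is its \emph{owner}.
\end{defn}

\begin{lem}\label{lem:frame}
The empty system has a realization with $3r-2$ users that contains an independent set of size $r$. In it, the rows $\e_a^\top$ and columns $\e_a$, $a\in[r]$, and the columns $\e_1+\e_a$, $a\in[2:r]$, are pinned.
\end{lem}

\begin{proof}
The users $1,\dots,r$ form an independent set, and user $a$ has the pinned row $\e_a^\top$ and the pinned column $\e_a$. For each $a\in[2:r]$, add two users.
\begin{itemize}
\item User $a'$ has $B_{a'}=\{a\}$ and is put in $B_b$ for all $b\in[r]\setminus\{1,a\}$. Its nominal row is $\e_1^\top$, and its column $\e_1+\e_a$ is pinned.
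\item User $a''$ has $B_{a''}=\{a'\}$ and is put in $B_b$ for all $b\in[2:r]$. Its nominal row is $\e_1^\top-\e_a^\top$ and its nominal column is $\e_1$.
\end{itemize}
Property (R1) follows by substitution.

For (R2), the matrix $(\dd_a\h_b)_{a,b\in[r]}$ is diagonal with unit entries. So $H=[\h_1|\cdots|\h_r]$ has a left inverse and is invertible. Applying $G=H^{-1}$ and rescaling, we may assume that $\h_a=\e_a$ and $\dd_a=\e_a^\top$ for $a\in[r]$.

Then $\h_{a'}=\e_1y_a+\e_az_a$ for some $y_a,z_a\in R$. Since $\dd_{a'}\e_a=0$, the unit $\dd_{a'}\h_{a'}$ equals $(\dd_{a'}\e_1)y_a$. So $y_a$ is a unit, and we rescale it to $1$. Next, $\h_{a''}\in\e_1R$, so $\dd_{a''}\e_1$ is a unit. From $\dd_{a''}\h_{a'}=0$ we get $(\dd_{a''}\e_a)z_a=-\dd_{a''}\e_1$, so $z_a$ is a unit. Apply $G=\mathrm{diag}(1,z_2^{-1},\dots,z_r^{-1})$ and rescale the users $1,\dots,r$ again.
\end{proof}

All realizations below are obtained from this one by the following steps.

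\begin{lem}\label{lem:steps}
Each of the following steps turns a realization into a realization.
\begin{enumerate}
\item \emph{Variable.} Add a new variable $x$ and a new user with interfering set $\{2\}$. Put this user in $B_b$ for $b\in[3:r]$. Give it the nominal row $\e_1^\top$ and the pinned column $\e_1+\e_2x$.
\item \emph{Meet.} Let $\boldsymbol w$ be a polynomial column with $w_a=1$ for some $a$. Suppose that the columns annihilated by certain pinned rows are exactly $\boldsymbol wR$, for every ring $R$ and all values of the variables. Add a user with empty interfering set, and put it in the interfering sets of the owners of these rows. Give it the nominal row $\e_a^\top$ and the pinned column $\boldsymbol w$.
\item \emph{Join.} Let $\boldsymbol\eta$ be a polynomial row with $\eta_a=1$ for some $a$. Suppose that the rows annihilating certain pinned columns are exactly $R\boldsymbol\eta$, for every ring $R$ and all values of the variables. Add a user whose interfering set consists of the owners of these columns. Give it the nominal column $\e_a$ and the pinned row $\boldsymbol\eta$.
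\item \emph{Incidence.} Let user $i$ own a pinned row $\boldsymbol\eta$, and let user $j\ne i$ own a pinned column $\boldsymbol w$. Put $j$ in $B_i$, and add the equation $\boldsymbol\eta\boldsymbol w=0$ to the system.
\end{enumerate}
\end{lem}

\begin{proof}
In each case, (R1) follows by substitution. For (R2), take a code for the new instance. Its restriction is a code for the old instance. After an equivalence, the old pinned vectors therefore have their nominal values at a solution of the old system. Let $\dd,\h$ be the vectors of the new user, if there is one.

In step 1, we have $\h=\e_1y+\e_2z$ and $\dd\e_2=0$. So $(\dd\e_1)y$ is a unit, and hence $y$ is a unit. Rescale $\h$ and set $x=zy^{-1}$. In step 2, we have $\h=\boldsymbol wy$, and $(\dd\boldsymbol w)y$ is a unit. So $y$ is a unit and can be rescaled to $1$. Step 3 is symmetric. In step 4, the new equation is the constraint $\dd_i\h_j=0$.
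\end{proof}

\begin{defn}[Link]
For distinct $a,b\in[r]$ and a polynomial $f$, a \emph{link} $a\xrightarrow{f}b$ with \emph{label} $f$ consists of a pinned column $\e_a+\e_bf$ and a pinned row $\e_b^\top-f\e_a^\top$.
\end{defn}

Either half of a link gives the other with one new user. The row is the join of the column with all $\e_s$, $s\notin\{a,b\}$, and the column is the meet of the row with all $\e_s^\top$, $s\notin\{a,b\}$. More generally, let $\boldsymbol w$ be a pinned column with $w_a=1$, and let $b\ne a$. The join of $\boldsymbol w$ with all $\e_s$, $s\notin\{a,b\}$, is $\e_b^\top-w_b\e_a^\top$. This gives the link $a\xrightarrow{w_b}b$, and we call this operation \emph{projection}.

The row of a link is always created by a join, and a user created by a join owns no pinned column. So an incidence between the row of a link and any pinned column is always allowed.

\begin{lem}\label{lem:arith}
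With $O(1)$ new users, one can create a link with any prescribed pair of distinct endpoints whose label is a new variable, a constant $\pm1$, or one of $f$, $f+g$, $gf$, where $f$ and $g$ are labels of existing links. With $O(1)$ new users, one can also add the equation $f=g$.
\end{lem}

\begin{proof}
\emph{Composition.} Let $a,b,c$ be distinct, and suppose that we have $a\xrightarrow{f}b$ and $b\xrightarrow{g}c$. The meet of their rows with all $\e_s^\top$, $s\notin\{a,b,c\}$, is $\e_a+\e_bf+\e_cgf$. Projection gives $a\xrightarrow{gf}c$.

\emph{Moving a label.} The column $\e_1+\e_a$ gives both $1\xrightarrow{1}a$ and $a\xrightarrow{1}1$. Composition then gives a link with label $1$ between any two coordinates. Composing with such a link changes either endpoint of a given link to any third coordinate. Since $r\ge3$, at most three such moves lead to any prescribed endpoints. For example, the endpoints are reversed by $(a,b)\to(a,c)\to(b,c)\to(b,a)$. Thus labels can be moved, and products can be formed by composition. New variables come from step 1 of Lemma \ref{lem:steps}.

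\emph{Sums.} The join of $\e_1+\e_3f$, $\e_2+\e_3g$ and all $\e_s$, $s\ge4$, is
\[
\e_3^\top-f\e_1^\top-g\e_2^\top .
\]
Its meet with $\e_2^\top-\e_1^\top$ and all $\e_s^\top$, $s\ge4$, is $\e_1+\e_2+\e_3(f+g)$. Projection gives the label $f+g$.

\emph{The constant $-1$.} Take $f=g=1$ in the displayed row. Its meet with all $\e_s^\top$, $s\ge3$, is $\e_1-\e_2$.

\emph{Equations.} The incidence between $\e_2^\top-g\e_1^\top$ and $\e_1+\e_2f$ adds the equation $f-g=0$.
\end{proof}

Consequently, links for all entries of a program of length $s$ cost $O(s)$ users.

\subsection{The Instances $\I_F(N,r)$ and $\I_{nF}(N,r)$}\label{sub:instances}
Let $N\ge2$ and $r\ge3$. We use the systems of Section \ref{sec:systems} with
\begin{equation}\label{eq:params}
L=\lfloor\log N\rfloor+1,\qquad k=\max\{2,r-3\},\qquad n=\Big\lceil\sqrt{L/(k(k-1))}\,\Big\rceil .
\end{equation}
Then $L\le T\le2L+2k^2$, and in particular $N<2^T$.

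Fix $\ast\in\{F,nF\}$. By Lemmas \ref{lem:selectors}, \ref{lem:frame} and \ref{lem:arith}, the control equations of $\Sigma_\ast$ have a realization with $O(r+n)$ users, in which all selector polynomials are labels of links. It remains to add the data equations.

\medskip\noindent\emph{Case $r\in\{3,4\}$.} Here $|\Omega|=2n$. With $O(n)$ more users, create the links $2\xrightarrow{X_i}3$ and $1\xrightarrow{Y_i}2$ for all $i\in\Omega$. Since
\[
(\e_3^\top-X_i\e_2^\top)(\e_1+\e_2Y_j)=-X_iY_j,
\]
every data equation is an incidence. Adding these incidences gives a realization of $\Sigma_\ast$ with $O(n)$ users.

\medskip\noindent\emph{Case $r\ge5$.} Here the coordinates are $1,\dots,k$ and three more, which we call $\alpha,\mu,\omega$. With $O(k+n)$ more users, create the links
\[
b\xrightarrow{P'_b}\alpha,\qquad \alpha\xrightarrow{Q'_v}\mu,\qquad \omega\xrightarrow{-U_1P_a}a,\qquad \mu\xrightarrow{-Q_u}\omega\qquad(a,b\in[k],\ u,v\in[n]).
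\]
Join the columns of the first family with $\e_\mu$ and $\e_\omega$. Meet the rows of the third family with $\e_\alpha^\top$ and $\e_\mu^\top$. This pins, respectively,
\[
\boldsymbol\phi=\e_\alpha^\top-\sum_{b\in[k]}P'_b\e_b^\top,\qquad \boldsymbol\psi=\e_\omega-\sum_{a\in[k]}\e_aU_1P_a .
\]

For each $j=(b,v)\in\Omega$, add a user $j^-$ by taking the meet of $\boldsymbol\phi$, $\e_\mu^\top-Q'_v\e_\alpha^\top$, $\e_\omega^\top$, and all $\e_s^\top$ with $s\in[k]\setminus\{b\}$. A column $\boldsymbol\xi$ is annihilated by these rows exactly when $\xi_\alpha=P'_b\xi_b$, $\xi_\mu=Q'_v\xi_\alpha$, and its entries outside $b,\alpha,\mu$ vanish. So $j^-$ owns the pinned column
\[
\hat\h_j=\e_b+\e_\alpha P'_b+\e_\mu Q'_vP'_b .
\]

For each $i=(a,u)\in\Omega$, add a user $i^+$ by taking the join of $\boldsymbol\psi$, $\e_\mu-\e_\omega Q_u$, $\e_\alpha$, and all $\e_s$ with $s\in[k]\setminus\{a\}$. A row $\boldsymbol\eta$ annihilates these columns exactly when $\eta_\omega=\eta_aU_1P_a$, $\eta_\mu=\eta_\omega Q_u$, and its entries outside $a,\omega,\mu$ vanish. So $i^+$ owns the pinned row
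\[
\hat\dd_i=\e_a^\top+U_1P_a\e_\omega^\top+U_1P_aQ_u\e_\mu^\top .
\]

For $i=(a,u)$ and $j=(b,v)$, we obtain
\begin{equation}\label{eq:pairing}
\hat\dd_i\hat\h_j=\begin{cases}X_iY_j,&a\ne b,\\ 1+X_iY_j,&a=b.\end{cases}
\end{equation}
Thus each data equation is the incidence between $i_\tau^+$ and $j_\tau^-$. Adding these incidences gives a realization of $\Sigma_\ast$.

In this realization, $i^-$ has an empty interfering set and $i^+$ lies in no interfering set. We now \emph{merge} $i^-$ and $i^+$ into one user $i$. It has the interfering set of $i^+$, and it replaces $i^-$ in all interfering sets. No user interferes with itself, because $(i,i)$ is not a cell. The merged instance has $kn+O(r+n)$ users.

\begin{defn}[$\I_F(N,r)$ and $\I_{nF}(N,r)$]
For $\ast\in\{F,nF\}$, the instance $\I_\ast(N,r)$ is the above realization of $\Sigma_\ast$ if $r\in\{3,4\}$, and the merged instance if $r\ge5$.
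\end{defn}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all integers $N\ge2$ and $r\ge3$. The instance $\I_F(N,r)$ is $N$-Fano and the instance $\I_{nF}(N,r)$ is $N$-non-Fano. Each has broadcast rate $r$ and at most
\begin{equation}\label{eq:size}
\Big(1+\frac Cr\Big)\sqrt{\log N}+Cr
\end{equation}
users. Over every good field, the rate $r$ is attained by a linear code of block length $O(\log N+r^2)$. In particular, taking $r=\max\{3,\lceil(\log N)^{1/4}\rceil\}$ gives instances of both types with at most
\[
\sqrt{\log N}+O\big((\log N)^{1/4}\big)
\]
users.
\end{thm}

We first prove the sufficient and the necessary condition.

\begin{prop}\label{prop:ic-suf}
If $\F_q$ is good for type $\ast$, then $\I_\ast(N,r)$ has a $(t,rt)$ linear code over $\F_q$ with $t=T+1$.
\end{prop}

\begin{proof}
Evaluate the nominal vectors at the solution from Proposition \ref{prop:sys-suf}. By (R1), they form an $M_t(\F_q)$-code of length $r$ for the realization. This settles $r\in\{3,4\}$. For $r\ge5$, give the merged user $i$ the row $\hat\dd_i$ and the column $\hat\h_i$. All interference constraints still hold, and $\hat\dd_i\hat\h_i=1+X_iY_i=1$ by \eqref{eq:pairing} and Proposition \ref{prop:sys-suf}.
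\end{proof}

\begin{prop}\label{prop:ic-nec}
If $\lambda_q(\I_\ast(N,r))\le r$, then $\F_q$ is good for type $\ast$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:limit}, the instance has a code of length $r$ over an admissible $\F_q$-algebra $R$. If $r\ge5$, give both $i^-$ and $i^+$ the row and the column of the merged user $i$. This is an $R$-code for the realization before merging. In either case, (R2) gives a solution of $\Sigma_\ast$ in $R$, and Proposition \ref{prop:sys-nec} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The independent set of Lemma \ref{lem:frame} gives $\beta\ge r$. Since $N\ge2$, each type has a good field, so $\beta=r$ by Proposition \ref{prop:ic-suf}. Propositions \ref{prop:ic-suf} and \ref{prop:ic-nec} now show that $\lambda_q=\beta$ exactly over the good fields. The block length is $T+1\le2L+2k^2+1$.

It remains to count the users. We have $k\ge2r/5$, and $k/(k-1)\le(1+1/k)^2$ for $k\ge2$. By \eqref{eq:params},
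\[
kn\le\Big(1+\frac1k\Big)\sqrt L+k,\qquad n\le\frac{\sqrt L}{k-1}+1,\qquad \sqrt L\le\sqrt{\log N}+1 .
\]
In both cases of the construction there are at most $kn+O(r+n)$ users, which gives \eqref{eq:size}.
\end{proof}

\begin{rem}
For $N=p$ and $r=3$, Theorem \ref{thm:main} lowers the number of users in \cite{SSA} from $2p^2+4p+3$ to $O(\sqrt{\log p})$, and at the same time lowers the rate from $p+1$ to $3$. We have not optimized $C$, and we claim no improvement for small primes such as $2$ and $3$.
\end{rem}

\subsection{Instances with Scalar Optimal Codes}\label{sub:scalar}
The optimal codes of \cite{SSA} are scalar. This property can be kept at the cost of a constant factor in the number of users, if the rate is allowed to grow.

\begin{thm}\label{thm:scalar}
For all integers $N\ge2$, $r\ge3$ and $K\ge2$, there are an $N$-Fano instance and an $N$-non-Fano instance with broadcast rate $r$ and
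\[
O\Big(rK+\frac{\log N}{r\log K}\Big)
\]
users that have a scalar linear code of length $r$ over every good field. In particular, $O(\sqrt{\log N})$ users suffice with $r=\max\{3,\lceil\sqrt{\log N}\rceil\}$. For $N\ge4$, $O(\log N/\log\log N)$ users suffice with $r=3$.
\end{thm}

\begin{proof}
In this proof let $k=r-2$, and call the coordinates $1,\dots,k,\alpha,\omega$. A program of length $O(kK)$ computes $K^k$ and all integers $cK^{a-1}$ with $c\in[0:K-1]$ and $a\in[k]$. So with $O(rK)$ users we obtain a link with label $K^k$, all links $\alpha\xrightarrow{cK^{a-1}}a$, and all links $a\xrightarrow{1}\omega$. The join of $\e_\alpha$ and the columns $\e_a+\e_\omega$, $a\in[k]$, is
\[
\e_\omega^\top-\sum_{a\in[k]}\e_a^\top .
\]

Let $\Delta=\sum_{a\in[k]}\delta_aK^{a-1}$ with $\delta_a\in[0:K-1]$. The meet of the displayed row with the rows $\e_a^\top-\delta_aK^{a-1}\e_\alpha^\top$, $a\in[k]$, is
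\[
\e_\alpha+\sum_{a\in[k]}\e_a\delta_aK^{a-1}+\e_\omega\Delta .
\]
By projection, any integer $\Delta\in[0:K^k-1]$ thus becomes the label of a link at the cost of $O(1)$ users.

The integer $N$ has at most $1+\log N/(k\log K)$ digits in base $K^k$. Horner's rule and Lemma \ref{lem:arith} produce the label $N$ with $O(1)$ users per digit. Add the equation $N=0$ for type $F$. For type $nF$, add the equation $Nx=1$ with a new variable $x$.

Over a good field, the equation has a solution in $\F_q$ itself, and (R1) gives a scalar code of length $r$. Together with the independent set of size $r$, this gives $\beta=r$. Conversely, if $\lambda_q\le r$, then Lemma \ref{lem:limit} and (R2) give a solution in a nonzero $\F_q$-algebra, so $\F_q$ is good. The two special cases follow by taking $K=2$ and $K=\lceil\sqrt{\log N}\rceil$, respectively.
\end{proof}

\section{Lower Bounds on the Number of Users}\label{sec:lower}

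\begin{thm}\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item For all but at most $2x\,2^{-\sqrt{\log x}}$ primes $p\le x$, every $p$-Fano or $p$-non-Fano instance has more than $\sqrt{\log p}$ users.
\item Fix an integer $r\ge3$ and $0<\varepsilon<1$. For all but at most $x^{1-\varepsilon+o(1)}$ primes $p\le x$, every $p$-Fano or $p$-non-Fano instance with broadcast rate $r$ has more than
\[
\sqrt{(1-\varepsilon)\,\frac{r-1}{r-2}\,\log p}
\]
users.
\end{enumerate}
\end{thm}

The first part is a direct count. For the second, we show that in a dense instance some interference constraints are implied by the others. We then use the following theorem of Erd\H{o}s, Frankl and R\"odl.

\begin{prop}[\cite{EFR}]\label{prop:EFR}
Let $\Gamma$ be a fixed graph with chromatic number $r\ge3$. The number of graphs on the vertex set $[m]$ that do not contain $\Gamma$ as a subgraph is $2^{(1-\frac1{r-1}+o(1))\binom m2}$.
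\end{prop}

\begin{lem}\label{lem:redundant}
Let $i_1,\dots,i_r,i,j$ be distinct users such that
\[
i_b\in B_{i_a}\ \ (a<b),\qquad j\in B_{i_1},\qquad i_2,\dots,i_r\in B_i,\qquad j\in B_i .
\]
Then deleting $j$ from $B_i$ does not change the set $\Pi_r(\I)=\{q:\lambda_q(\I)\le r\}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:limit}, it suffices to show that every code of length $r$ for the new instance, over an admissible ring, satisfies $\dd_i\h_j=0$. The matrix $(\dd_{i_a}\h_{i_b})_{a,b\in[r]}$ is triangular with units on the diagonal. Hence $[\h_{i_1}|\cdots|\h_{i_r}]$ has a left inverse and is invertible, and we can write $\h_j=\sum_b\h_{i_b}\xi_b$. From $0=\dd_{i_1}\h_j=(\dd_{i_1}\h_{i_1})\xi_1$ we get $\xi_1=0$. Therefore
\[
\dd_i\h_j=\sum_{b\ge2}\dd_i\h_{i_b}\xi_b=0 .\qedhere
\]
\end{proof}

Call an instance \emph{$r$-reduced} if it contains no users as in Lemma \ref{lem:redundant}.

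\begin{lem}\label{lem:count}
For fixed $r\ge3$, the number of $r$-reduced instances with $m$ users is at most $2^{(\frac{r-2}{r-1}+o(1))m^2}$.
\end{lem}

\begin{proof}
An instance is determined by two graphs $G^+$ and $G^-$ on $[m]$. For $i<j$, the edge $\{i,j\}$ belongs to $G^+$ if $j\in B_i$, and to $G^-$ if $i\in B_j$. Let $\Gamma$ be the complete $r$-partite graph with parts of size $r+1$. By Proposition \ref{prop:EFR}, it suffices to show that neither graph of an $r$-reduced instance contains $\Gamma$.

Suppose that $G^+$ contains $\Gamma$. Scan the vertices of this copy in increasing order, in rounds. A round ends as soon as it has met two vertices from one part that has not yet been used. These two vertices form the next pair, and their part is marked as used. Each round passes at most one vertex of every part that stays unused. So at the start of each of the first $r$ rounds, every unused part has at least two unscanned vertices.

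We obtain pairs $J_1,\dots,J_r$ from different parts, with $\max J_a<\min J_b$ for $a<b$. Thus $J_b\subseteq B_y$ whenever $y\in J_a$ and $a<b$. Choose $i_a\in J_a$ for each $a$, let $i$ be the other element of $J_1$, and let $j$ be the other element of $J_2$. These users are as in Lemma \ref{lem:redundant}, a contradiction. For $G^-$, scan in decreasing order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
An instance is $p$-Fano or $p$-non-Fano for at most one prime $p$. With $M=\sqrt{\log x}$, the number of instances with at most $M$ users is
\[
\sum_{1\le m\le M}2^{m(m-1)}\le2\cdot2^{M(M-1)}=2x\,2^{-\sqrt{\log x}} .
\]
This proves the first part.

For the second, let $\I$ be $p$-Fano or $p$-non-Fano with $\beta(\I)=r$. Then $\Pi_r(\I)$ is the set of powers of $p$ or the set of all other prime powers, so it determines $p$. Repeated use of Lemma \ref{lem:redundant} gives an $r$-reduced instance with the same users and the same set $\Pi_r$. Now take $M^2=(1-\varepsilon)\frac{r-1}{r-2}\log x$. By Lemma \ref{lem:count}, the number of primes that arise from instances with at most $M$ users is at most
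\[
2^{(\frac{r-2}{r-1}+o(1))M^2}=x^{1-\varepsilon+o(1)} .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:final}
Fix either of the two types. Let $m(p)$ be the least number of users of an instance of that type for the prime $p$, and let $m(p,r)$ be the least number among those with broadcast rate $r$. For almost all primes,
\[
\sqrt{\log p}<m(p)\le\sqrt{\log p}+O\big((\log p)^{1/4}\big).
\]
For each fixed integer $r\ge3$ and almost all primes,
\[
\Big(1+\frac1{2r}\Big)\sqrt{\log p}<m(p,r)\le\Big(1+\frac Cr\Big)\sqrt{\log p}+Cr .
\]
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:lower}. Both exceptional sets in Theorem \ref{thm:lower} have size $o(x/\log x)$. Since $\frac{r-1}{r-2}>(1+\frac1{2r})^2$, a sufficiently small $\varepsilon$ gives the second lower bound.
\end{proof}

\begin{rem}
These lower bounds say nothing about an individual prime, and special integers need far fewer users. For example, $N=2^s-1$ is computed by a program of length $O(\log s)$. Lemma \ref{lem:arith} and the last step of the proof of Theorem \ref{thm:scalar} then give instances of both types with $O(\log s)$ users.
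\end{rem}

\section{Conclusion}

We constructed unicast index coding instances for which linear coding is optimal exactly in characteristic $p$, or exactly outside it, with $\sqrt{\log_2p}+O((\log_2 p)^{1/4})$ users in place of the $2p^2+4p+3$ users of \cite{SSA}. For almost all primes this number is optimal, including its leading constant. The construction applies to every integer $N\ge2$ and every integer broadcast rate $r\ge3$. For fixed $r$ and almost all primes, the best leading constant is $1+\Theta(1/r)$. With scalar optimal codes and a growing rate, $O(\sqrt{\log_2p})$ users suffice. We have not determined the exact constant for a fixed rate or for scalar codes, nor the size of the gap $\lambda_q-\beta>0$ in the excluded characteristics.

\end{document}
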